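# Underdamped stochastic optimal transport at small noise: a Kantorovich problem with Liouville's constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order cost of steering an underdamped Brownian particle between two equilibria with a potential that depends on position only. The cost is the Kullback–Leibler divergence from free diffusion plus a terminal penalty. The noise strength $\varepsilon$ tends to zero at fixed duration $T$, and the penalty has weight of order $\varepsilon^{-2}$. In every dimension $d$, for continuous traps of at least linear and at most polynomial growth, the problem converges to a quadratic Kantorovich problem with one extra linear constraint: phase-space volume may be compressed at most by the factor $e^{dT}$. The Wasserstein value is recovered exactly when $T$ is at least an explicit threshold. For such $T$ and $d=1$, uniformly smooth protocols are strictly suboptimal unless the transition is a translation. Between Gaussian states, harmonic protocols can exceed the optimal cost by an arbitrarily large factor.

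## I. Introduction

A mechanical Schrödinger bridge is a force that meets three requirements:

- it carries a given distribution of an underdamped particle to a given target in a fixed time;
- it derives from a potential that depends on position and time only;
- among such forces, it keeps the path measure closest to free diffusion in Kullback–Leibler divergence.

Without the second requirement the problem is well understood. Mikami [3] and Léonard [4] proved that the Brownian Schrödinger problem converges to quadratic optimal transport as the noise vanishes. Chen, Georgiou and Pavon [5] obtained the corresponding result for linear dynamics. For Langevin dynamics with momentum-dependent control, the long-time behaviour [6] and the convergence of terminal penalties [7] have also been studied.

An experimental trap, however, does not see the momentum. The restriction turns the optimality condition into an integral equation [2], and it is a known obstacle in the design of shortcuts to equilibrium [8, 9]. In the absence of noise and friction, Kazandjian, Pozzoli and Sigalotti [10] showed that potentials can approximate every rearrangement of a phase-space density. Their result does not address the cost of doing so.

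Sanders, Lucente, Baldovin and Muratore-Ginanneschi [1] recently studied the mechanical problem with a terminal penalty in place of the final constraint. They compare a machine-learning solution with two analytical benchmarks. The first assumes that the optimal potential between Gaussian states is harmonic. The second is a formal multiscale expansion in $\varepsilon$, truncated at the second Hermite mode, for which no error estimate is available. What is the true optimal cost when $\varepsilon$ is small?

We answer this question at fixed duration $T$, with a penalty of weight of order $\varepsilon^{-2}$ and for traps satisfying (2) below. Theorem 1 shows that the restriction to potentials leaves exactly one trace in the limit. A positional force preserves phase-space volume, and friction contracts it at a fixed rate, so the transport plan must obey a volume constraint. Conversely, every plan that obeys it is realized at its quadratic cost, even when several streams must pass through one another.

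The theorem can then be compared with the two benchmarks. In one dimension, when the volume constraint is inactive, neither harmonic nor uniformly smooth protocols attain the limiting cost, except for translations (Theorems 3 and 4). The Gaussian statement is an analogue of Witsenhausen's counterexample [11]: a partially informed controller of a linear Gaussian system gains by acting nonlinearly.

The limiting problem belongs to the class of simultaneous transport problems of Wang and Zhang [12]. The proof uses three older ideas. These are approximation by permutations of cubes [10, 13, 14], the Ermakov–Lewis invariant [15], and the use of a harmonic pulse as a lens [16]. The new step is to carry out such permutations, in the presence of noise, at no leading-order cost beyond that of the transport itself.

## II. Formulation of the problem

Write $z=(q,p)\in\mathbb R^{2d}$. In the dimensionless variables of [1], the dynamics is

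$$
dq_t=\varepsilon p_t\,dt,\qquad dp_t=\big(-p_t+\varepsilon^{-1}u_t(q_t)\big)dt+\sqrt2\,dw_t,\qquad u_t=-\varepsilon^2\nabla U_t. \tag{1}
$$

The velocity $\varepsilon p$ is driven by the force $u$ and by a noise of strength $\varepsilon$. Thus $\varepsilon\to0$ at fixed $T$ is a small-noise limit.

The initial and target probability densities are $\rho_{i,f}(z)=\tilde\rho_{i,f}(q)\phi(p)$, where $\phi$ is the standard Gaussian density and $\tilde\rho_{i,f}=e^{-U_{i,f}}$. We assume throughout that $U_i$ and $U_f$ are continuous and that, for some $c,C>0$,

$$
c|q|-C\le U_{i,f}(q)\le C(1+|q|)^C. \tag{2}
$$

A *protocol* consists of a Borel force $u$ and a weak solution of (1) started from $\rho_i$. Each $u_t$ must be the gradient of a locally Lipschitz function, and we require

$$
\mathcal E=\mathbb E\int_0^T|u_t(q_t)|^2dt<\infty .
$$

The forces that we construct satisfy $\int_0^T\|u_t\|_\infty^2dt<\infty$, so Girsanov's theorem gives them a unique weak solution. We denote the law of $z_t$ by $f_t$, or by $f_t^\varepsilon$. The cost of [1] is

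$$
\mathcal C=\frac{\mathcal E}{4\varepsilon^2}+M\,\mathrm{KL}(f_T|\rho_f). \tag{3}
$$

### A. The limiting variational problem

A *$T$-plan* is a probability measure $\pi(dz,dz')$ with first marginal $\rho_i$ such that

$$
\int\frac{\eta(z')}{\rho_i(z)}\,\pi(dz,dz')\le e^{dT}\int\eta(z')\,dz'\qquad\text{for all Borel }\eta\ge0. \tag{4}
$$

In other words, the transition kernel of $\pi$ sends Lebesgue measure to at most $e^{dT}$ times itself. Define

$$
\mathcal W_T(g)=\inf\Big\{\int|q'-q|^2d\pi:\ \pi\text{ is a $T$-plan with second marginal }g\Big\},\qquad \Theta_T=T-2\tanh\frac T2,
$$

with $\inf\emptyset=\infty$.

It suffices to test (4) on continuous $\eta$ of compact support, and the left side is then weakly lower semicontinuous in $\pi$. The $T$-plans therefore form a weakly closed set. By Prokhorov's theorem, $\mathcal W_T$ is weakly lower semicontinuous, and the infimum is attained whenever it is finite.

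**Theorem 1.** *Fix $d\ge1$ and $T>0$, assume (2), and let $\varepsilon\to0$.*

*(i) For any protocols with $f_T^\varepsilon\to g$ weakly, $\liminf\mathcal E\ge\mathcal W_T(g)/\Theta_T$.*

*(ii) If $\mathcal W_T(g)$ and $\mathrm{KL}(g|\rho_f)$ are finite, there are protocols such that*

$$
\|f_T^\varepsilon-g\|_{L^1}\to0,\qquad \mathrm{KL}(f_T^\varepsilon|\rho_f)\to\mathrm{KL}(g|\rho_f),\qquad \mathcal E\to\mathcal W_T(g)/\Theta_T .
$$

*(iii) If $\varepsilon^2M\to m\in(0,\infty)$, then*

$$
\varepsilon^2\inf\mathcal C\ \longrightarrow\ \mathcal V(m)=\min_g\Big\{\frac{\mathcal W_T(g)}{4\Theta_T}+m\,\mathrm{KL}(g|\rho_f)\Big\}.
$$

*As $m\to\infty$, $\mathcal V(m)$ increases to $\mathcal W_T(\rho_f)/(4\Theta_T)\in[0,\infty]$.*

## III. Analytical methods

### A. Liouville's inequality

**Lemma 1.** *For every protocol and every $t\le T$, the law of $(z_0,z_t)$ is a $t$-plan. In particular,*

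$$
\|f_t\|_\infty\le e^{dt}\|\rho_i\|_\infty,\qquad \|f_t\|_2^2\le e^{dt}\|\rho_i\|_2^2. \tag{5}
$$

*Proof.* Suppose first that $u$ is a smooth, compactly supported field of $(t,q)$, not necessarily a gradient. For each noise path, $z_0\mapsto z_t$ is a diffeomorphism with Jacobian $e^{-dt}$. Hence (4) holds with equality.

In general, choose such fields $u^n$ with $\delta_n=\mathbb E\int_0^T|u_t-u_t^n|^2(q_t)\,dt\to0$. The given process solves (1) with force $u^n$, driven by $w$ plus the drift $(u-u^n)/(\sqrt2\varepsilon)$. We use Föllmer's bound, see [17]: Brownian motion with an adapted drift $v$ has entropy at most $\frac12\mathbb E\int|v|^2dt$ relative to Wiener measure. The given path law therefore has entropy at most $\delta_n/(4\varepsilon^2)$ relative to the path law generated by $u^n$. By Pinsker's inequality these laws converge in total variation, and (4) passes to the limit.

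The first bound in (5) is immediate from (4). The second follows from

$$
\big(\mathbb E\,\eta(z_t)\big)^2\le\mathbb E\big[\eta(z_t)^2/\rho_i(z_0)\big]\;\mathbb E\,\rho_i(z_0)\le e^{dt}\|\eta\|_2^2\,\|\rho_i\|_2^2.\qquad\square
$$

### B. The lower bound

On $[0,T]$ define $\psi$ and $s$ by

$$
\psi(t)=1-\frac{2e^t}{1+e^T},\qquad s(0)=0,\qquad \dot s(t)=\frac1{\Theta_T}\Big(1-\frac{\cosh(t-T/2)}{\cosh(T/2)}\Big).
$$

Direct computation gives

$$
\psi-\dot\psi=1,\quad \int_0^T\psi^2dt=\Theta_T,\quad \ddot s+\dot s=\frac{\psi}{\Theta_T},\quad s(T)=1,\quad \dot s(0)=\dot s(T)=0 .
$$

The function $\dot s$ is symmetric about $T/2$ and increasing before that time, so

$$
\dot s\ge\min(s,1-s)/T. \tag{6}
$$

*Proof of Theorem 1(i).* Multiply the second equation of (1) by $\varepsilon\psi$ and integrate by parts:

$$
\int_0^T\psi\,u_t(q_t)\,dt=q_T-q_0+\varepsilon\big[\psi p_t\big]_0^T-\sqrt2\,\varepsilon\int_0^T\psi\,dw. \tag{7}
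$$

Take a subsequence that realizes $\liminf\mathcal E$ and along which the law of $(z_0,z_T)$ converges. By Lemma 1, the limit $\pi$ is a $T$-plan with second marginal $g$. The right side of (7) converges in law to $q'-q$. The squared norm of the left side is at most $\Theta_T\int|u_t(q_t)|^2dt$. Fatou's lemma gives $\Theta_T\liminf\mathcal E\ge\int|q'-q|^2d\pi$. $\square$

## IV. Construction of the protocols

The construction has three stages.

1. A lattice of lenses exchanges position and momentum inside each cell. Particles with different momenta then sit at different places.
2. Narrow harmonic wells carry the resulting packets to their destinations. Momenta inside a well are so large that the noise is negligible, while friction contracts volume at its full rate.
3. A second lattice of lenses undoes the first.

A particle that falls out of its well may acquire momentum of order $1/\varepsilon$. The penalty in (3) contains the kinetic energy, so we must keep the probability of this event well below $\varepsilon^2$.

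Let $L$ be the least odd integer exceeding $\log(1/\varepsilon)$. We write $F\lesssim G$ if $F\le L^CG$ for all small $\varepsilon$. Constants denoted by $C$, or implicit in $O(\cdot)$, do not depend on $\varepsilon$.

### A. One move

A *move* is specified by the following data, which may depend on $\varepsilon$:

- a duration $\tau\in[1/L,T]$ and a lattice spacing $\ell\in[L^{-10},L^{-7}]$;
- a ratio $r\in[L^{-10},1]$ and an angle $\alpha\in\{0,\pm\pi/2\}$;
- an injection $x\mapsto x'$ from a subset of $\ell\mathbb Z^d$ into $\ell\mathbb Z^d$, with $|x'-x|\le C$.

We require that $\tau$ be independent of $\varepsilon$, or else that $x'=x$ for all $x$. Define the linear map $(y',p')=S(y,p)$ by

$$
y'/r+i\,e^\tau r\,p'=e^{-i\alpha}(y+ip).
$$

For $\alpha=0$ it is $(ry,\ e^{-\tau}p/r)$. For $\alpha=\pm\pi/2$ it is $\pm(rp,\ -e^{-\tau}y/r)$.

**Lemma 2.** *For small $\varepsilon$ there are a gradient force on $[0,\tau]$ with $\int\|u_t\|_\infty^2dt\lesssim1$, an event $G$ of probability at least $1-\varepsilon^3$, and a random vector $\xi$ that is $O(1/L)$ on $G$. Both $G$ and $\xi$ depend only on the noise, and they have the following property.*

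*Suppose that $G$ occurs and that the particle starts at $(x+y,p)$, with $x$ in the domain of the injection. Put $(y',p')=S(y,p+\xi)$ and assume*

$$
|p|\le L^3,\qquad |y|_\infty\le\ell/2-\varepsilon^{9/4},\qquad |y'|_\infty\le\ell/2-\varepsilon^{1/10}. \tag{8}
$$

*Then*

$$
|q_\tau-x'-y'|\le\varepsilon^{1/6},\qquad |p_\tau-p'|\le \frac CL,\qquad \int_0^\tau|u_t(q_t)|^2dt\le\frac{|x'-x|^2}{\Theta_\tau}+\frac CL. \tag{9}
$$

*Proof.* **Step 1: the width of a packet.** Let $\theta=L^{-4}$ and $B(t)=(1-t^{5/3})^2$. For $\beta\in[\varepsilon^{3/5},2\varepsilon^{3/5}]$ set

$$
b(t)=\begin{cases}\beta+(1-\beta)B(t/\theta),&0\le t\le\theta,\\ \beta,&\theta\le t\le\tau-\theta,\\ \beta+(r-\beta)B((\tau-t)/\theta),&\tau-\theta\le t\le\tau .\end{cases}
$$

We call the first and last intervals the *ramps*. The function $b$ is $C^1$, with $\ddot b\in L^2(0,\tau)$ and $\dot b(0)=\dot b(\tau)=0$. Define an angle and a stiffness by

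$$
\gamma(t)=\int_0^t\frac{\varepsilon e^{-t'}}{b(t')^2}\,dt',\qquad \kappa=\dot\gamma^2-\frac{\ddot b+\dot b}{b}.
$$

As $\beta$ runs through its interval, $\gamma(\tau)$ decreases continuously by at least $\frac34e^{-T}(\tau-2\theta)\varepsilon^{-1/5}>2\pi$. We choose $\beta$ so that $\gamma(\tau)\equiv\alpha$ modulo $2\pi$. Since $b\ge\varepsilon^{3/5}$,

$$
|\kappa|\,b\le|\ddot b+\dot b|+\varepsilon^{1/5}. \tag{10}
$$

Since $b$ is monotone on each ramp,

$$
\gamma\le\varepsilon/b^2\ \text{ on the first ramp},\qquad \gamma(\tau)-\gamma\le\varepsilon/b^2\ \text{ on the last}. \tag{11}
$$

**Step 2: the force.** The centre $c_x(t)$ of a well equals $x$ on the first ramp and $x'$ on the last. In between it equals $x+s(t-\theta)(x'-x)$, where $s$ is the schedule of Sec. III B for the duration $\tau-2\theta$.

On the ramps, let $\langle q_k\rangle\in[-\ell/2,\ell/2)$ be the residue of the $k$-th coordinate modulo $\ell$. The $k$-th component of the force is

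$$
-\kappa\,\langle q_k\rangle\,\mathbf 1\{|\langle q_k\rangle|\le bL^4\}.
$$

It depends on $q_k$ alone, so the force is a gradient.

Between the ramps, let $\varrho=\beta L^4$. Let $\chi$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Set

$$
u_t(q)=\nabla\sum_x\chi\Big(\frac{q-c_x}{\varrho}\Big)\Big[(\ddot c_x+\dot c_x)\cdot(q-c_x)-\frac\kappa2|q-c_x|^2\Big].
$$

By (10), each summand has gradient at most $C$. Only $O(\ell^{-d})\lesssim1$ wells ever come within unit distance of a given point or of a given well. Using (10) on the ramps as well, we obtain $\int\|u_t\|_\infty^2dt\lesssim1$.

**Step 3: an invariant.** Put $y_t=q_t-c_x$ and $v_t=p_t-\dot c_x/\varepsilon$, and define

$$
Y=y_t/b,\qquad V=e^t\big(bv_t-\dot b\,y_t/\varepsilon\big),\qquad \zeta=e^{i\gamma}(Y+iV).
$$

Thus $\zeta_0=y+ip$. Call the particle *captive* as long as $|\zeta|<L^4$ and, during the ramps, $|y_t|_\infty<\ell/2$. A captive particle has $|y_t|<bL^4$. It therefore feels the force

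$$
\ddot c_x+\dot c_x-\kappa y_t+\tilde u_t,
$$

where $\tilde u_t$ comes from the other wells and vanishes on the ramps. Substitution in (1) gives

$$
dY=\dot\gamma V\,dt,\qquad dV=-\dot\gamma Y\,dt+e^tb\,\big(\varepsilon^{-1}\tilde u_t\,dt+\sqrt2\,dw\big).
$$

Hence

$$
d\zeta=i\,e^{i\gamma}e^tb\,\big(\varepsilon^{-1}\tilde u_t\,dt+\sqrt2\,dw\big). \tag{12}
$$

All estimates below hold up to and including the first time at which captivity fails.

**Step 4: encounters and noise.** Another well $\bar x$ acts on the particle only when $|c_x-c_{\bar x}|\le3\varrho$. The vector $c_x-c_{\bar x}$ is an affine function of $s\in[0,1]$ with bounded slope. By injectivity, its norm is at least $\ell$ at both endpoints.

If the norm falls to $3\varrho$, the slope is at least $\ell/2$. The encounter then occupies an $s$-interval of length at most $12\varrho/\ell$, on which $\min(s,1-s)\ge\ell/C$. By (6) it lasts a time $\lesssim\beta$. Summing over the wells, we find that $|\tilde u|\lesssim1$ and that $\tilde u$ vanishes outside a set of times of measure $\lesssim\beta$. Its contribution to $\zeta$ is therefore $\lesssim\beta^2/\varepsilon\lesssim\varepsilon^{1/5}$.

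Let $\xi_t$ and $\xi'_t$ be the real martingales obtained by integrating $\sqrt2\,e^tb\,dw$ over the elapsed parts of the first and the last ramp, respectively. The stochastic integral in (12) equals $i\xi_t+ie^{i\alpha}\xi'_t+\xi''_t$, where $\xi''$ has a deterministic integrand of size $O(\sqrt\varepsilon)$. Indeed, on the first ramp (11) gives

$$
b\,|e^{i\gamma}-1|\le\min(2b,\varepsilon/b)\le\sqrt{2\varepsilon}.
$$

The same bound holds for $b\,|e^{i\gamma}-e^{i\alpha}|$ on the last ramp, and $b\le\sqrt\varepsilon$ in between.

Let $G$ be the event that, for all $t$,

$$
|\xi_t|\le C/L,\qquad |\xi_t'|\le Cr/L,\qquad |\xi''_t|\le CL\sqrt\varepsilon .
$$

For a suitable $C$, each threshold allows $L$ standard deviations in every component. Hence $\mathbb P(G^c)\le Ce^{-L^2/2}\le\varepsilon^3$. Set $\xi=\xi_\theta$. On $G$,

$$
\big|\zeta_t-(y+ip+i\xi_t+ie^{i\alpha}\xi_t')\big|\lesssim\varepsilon^{1/5}. \tag{13}
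$$

Now $Y=\operatorname{Re}(e^{-i\gamma}\zeta)$. Wherever $b\ge\varepsilon^{1/4}$, (11) and (13) give

$$
|Y-y|\lesssim\varepsilon^{1/5}\ \text{ on the first ramp},\qquad |Y-y'/r|\lesssim\varepsilon^{1/5}\ \text{ on the last}. \tag{14}
$$

**Step 5: the particle stays captive.** By (13), $|\zeta|\le2L^3<L^4$. If $b\le\ell L^{-5}$, then $|y_t|<\ell/2$ at once. Suppose therefore that $b\ge\ell L^{-5}$, which exceeds $\varepsilon^{1/4}$.

On the last ramp $b\le r$, so (8) and (14) give $|y_t|_\infty<\ell/2$.

On the first ramp, $|\dot Y|=\dot\gamma|V|\le\Lambda\varepsilon$ up to the current time, with $\Lambda\lesssim1$. Also $1-b\ge t^{5/3}/2$. Hence

$$
|y_t|_\infty\le b\,|y|_\infty+\Lambda\varepsilon t\le\frac\ell2-\varepsilon^{9/4}+\Big(\Lambda\varepsilon t-\frac\ell8\,t^{5/3}\Big).
$$

The bracket is at most $\Lambda\varepsilon(8\Lambda\varepsilon/\ell)^{3/2}\lesssim\varepsilon^{5/2}$, so again $|y_t|_\infty<\ell/2$.

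Captivity therefore never fails. At $t=\tau$ we have $Y=y_\tau/r$ and $V=e^\tau rp_\tau$, and (13) gives the first two bounds in (9).

**Step 6: the cost.** Between the ramps, (10) and Step 4 show that the cost is $|x'-x|^2/\Theta_{\tau-2\theta}$ up to an error $\lesssim\varepsilon^{1/5}$. Replacing $\tau-2\theta$ by $\tau$ changes this by $O(\theta)$.

On the ramps, (10) reduces the task to bounding $\int|\ddot b+\dot b|^2|Y|^2dt$. The integral of $|\ddot b+\dot b|^2$ is at most $C\theta^{-3}$ on the first ramp and $Cr^2\theta^{-3}$ on the last. By (14), the times with $b\ge\varepsilon^{1/4}$ contribute at most $C\ell^2\theta^{-3}\le CL^{-2}$. The remaining times have measure $\lesssim\varepsilon^{1/8}$, and on them the integrand is $\lesssim1$. $\square$

### B. Exchange of boxes

Fix $0<\tau<T$ and $0<h\le1$. Let $(a,n)\mapsto(a',n')$ be an injection of $h\mathbb Z^d\times h\mathbb Z^d$ into itself, with $|a'-a|\le C$ and $|n'|\le C(1+|n|)$. The associated *box exchange* is

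$$
\Phi(a+y,\,n+v)=\big(a'+y,\ e^{-\tau}(n'+v)\big),\qquad y,v\in[-h/2,h/2)^d .
$$

It is injective, continuous almost everywhere, and has Jacobian $e^{-d\tau}$. Its cost is $c(\Phi)=\int|a'-a|^2\rho_i(z)\,dz$, where $(a,n)$ labels the box containing $z$.

We use the norm

$$
\|g\|_*=\int\Omega\,|g|\,dz,\qquad \Omega(z)=1+|p|^2+|U_f(q)|.
$$

Let $P_t$ evolve densities by $dp=-p\,dt+\sqrt2\,dw$ at fixed $q$. This semigroup is bounded and strongly continuous for $\|\cdot\|_*$.

Call a pair $(g,c)$ *attainable* if there are protocols with $\|f_T^\varepsilon-g\|_*\to0$ and $\limsup\mathcal E\le c$. By a diagonal argument, the attainable pairs form a closed set.

**Lemma 3.** *The pair $\big(P_{T-\tau}\Phi_\#\rho_i,\ c(\Phi)/\Theta_\tau\big)$ is attainable.*

*Proof.* Let $\sigma=1/L$, $\lambda=hL^{-7}$ and $\delta=L^{-9}$. Apply the following three moves, and then switch the force off.

| Move | Duration | Spacing | $r$ | $\alpha$ | Sites |
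|---|---|---|---|---|---|
| 1 | $\sigma$ | $\lambda$ | $\delta$ | $\pi/2$ | all, fixed |
| 2 | $\tau$ | $\delta h$ | $e^{-\sigma}$ | $0$ | $k+\delta n\mapsto k'+\delta n'$ |
| 3 | $\sigma$ | $\lambda$ | $e^{\tau-\sigma}\delta$ | $-\pi/2$ | all, fixed |

In the second move, $k\in\lambda\mathbb Z^d$, $n\in h\mathbb Z^d$ and $|n|\le2L$. The point $a$ is the centre of the $h$-cube containing $k$, and $k'=k+a'-a$.

Both $\delta n$ and $\delta n'$ are $O(L^{-8})=o(\lambda)$, so this map of sites is well defined. It is injective because its image determines $k'$ and $n'$, hence $a'$, hence $(a,n)$ and $k$.

*The good event.* We require that $|q_0|\le L^2$ and $|p_0|\le L$, and that the three events $G$ occur. We also require that, at the start of moves 1 and 2, the particle lie at least $\varepsilon^{9/4}$ from the faces of its lattice cell. Write $q_0=k+y$ with $|y|_\infty<\lambda/2$. Lemma 2 then applies three times.

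1. In move 1, $y'=O(L^{-8})$, so (8) holds. The particle ends at $q=k+\delta\tilde p$ with $\tilde p=p_0+O(1/L)$. Its momentum is $-e^{-\sigma}y/\delta+O(1/L)$, which is $O(L^2)$.

2. Write $\tilde p=n+v$ with $|v|_\infty<h/2$. In move 2, $y'=e^{-\sigma}\delta v$, and the factor $e^{-\sigma}$ supplies the margin in (8). The particle ends at $q=k'+\delta\big(n'+v+O(1/L)\big)$, with momentum $-e^{-\tau}y/\delta+O(1/L)$.

3. Move 3 starts within $O(L^{-8})$ of $k'$ and has $y'=e^{-\sigma}y+O(L^{-10})$. Since $(1-e^{-\sigma})\lambda$ is of order $L^{-8}$, (8) holds. The final momentum is $e^{-\tau}(n'+v)+O(1/L)$.

Thus, on the good event,

$$
z_{\tau+2\sigma}=\Phi(q_0,\tilde p)+O(1/L). \tag{15}
$$

The good event fails with probability $\lesssim\varepsilon^{9/4}$. The tails of $\rho_i$ are controlled by (2). The points with $|q|,|p|\le L^3$ that lie within $\varepsilon^{9/4}$ of a face have volume $\lesssim\varepsilon^{9/4}$, and the densities are bounded by (5).

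*The cost.* With probability tending to one, $z_0$ and $(q_0,\tilde p)$ lie in the same box. On the good event the cost is bounded by (9), and off it the cost is $\lesssim1$. Hence $\limsup\mathcal E\le c(\Phi)/\Theta_\tau$.

*Convergence in $L^1$.* By (15), $f^\varepsilon_{\tau+2\sigma}\to\Phi_\#\rho_i$ weakly. By (5),

$$
\limsup\|f^\varepsilon_{\tau+2\sigma}\|_2^2\le e^{d\tau}\|\rho_i\|_2^2=\|\Phi_\#\rho_i\|_2^2 .
$$

The convergence is therefore strong in $L^2$. As these are probability densities, it also holds in $L^1$.

The final free evolution is an $L^1$ contraction. For each noise path it acts by an affine map, which tends to the corresponding map of $P_{T-\tau}$. Dominated convergence gives $f_T^\varepsilon\to P_{T-\tau}\Phi_\#\rho_i$ in $L^1$.

*The weight.* The variable $\Xi=1+|z_0|+\sup_t|w_t|$ has all moments. On the good event $|z_T|\le C\Xi$. In every case $|q_T|+\varepsilon|p_T|\lesssim\Xi$, because $\int\|u_t\|_\infty dt\lesssim1$. Since $17/8<9/4$, Hölder's inequality bounds $\mathbb E|p_T|^{17/8}$ and every moment of $q_T$ uniformly in $\varepsilon$. So $\Omega(z_T)$ is uniformly integrable, and the convergence holds in $\|\cdot\|_*$. $\square$

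### C. Approximation of a plan

**Lemma 4.** *Let $\pi$ be a $T$-plan with finite cost $c(\pi)=\int|q'-q|^2d\pi$, whose second marginal satisfies $\|g\|_*<\infty$. Then $(g,\,c(\pi)/\Theta_T)$ is attainable.*

*Proof.* Mixing $\pi$ with a small multiple of the identity plan replaces $e^{dT}$ in (4) by some $\Gamma<e^{dT}$. By closedness, we may assume that $\pi$ already satisfies (4) with such a constant. For the same reason it suffices to attain $(P_{T-\tau}g,\,c(\pi)/\Theta_\tau)$ for each $\tau\in(0,T)$ with $e^{d\tau}>\Gamma$. Fix such a $\tau$, and an integer $N$ with $(1-N^{-d})e^{d\tau}>\Gamma$.

*The boxes.* Let $D\subset\mathbb R^{2d}$ be a centred cube whose side is an odd integer. Divide it into cubes $D_j$ of side $\mu$, where $1/\mu$ is an odd integer. Let $h=\mu/\nu$ with $\nu$ odd, so that each $D_j$ consists of $\nu^{2d}$ boxes. Set

$$
m_{jk}=\mu^{-2d}\int_{D_j\times D_k}\frac{d\pi}{\rho_i(z)}.
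$$

The first marginal of $\pi$ gives $\sum_km_{jk}\le1$, and the volume constraint gives $\sum_jm_{jk}\le\Gamma$.

Call the image box with label $(a',n')$ a *slot*, and call it *free* if $n'\notin Nh\mathbb Z^d$. Each $D_k$ consists of $\nu^d$ columns, one for each value of $a'$. Each column contains $\big((1-N^{-d})e^{d\tau}+o(1)\big)\nu^d$ whole free slots.

For large $\nu$ we can therefore send $\lfloor m_{jk}\nu^d\rfloor$ boxes of $D_j$ to free slots in *each* column of $D_k$, for all $j$ and $k$, without using any box or slot twice. Send every remaining box $(a,n)$ to $(a,Nn)$. This defines a box exchange $\Phi$. Write $\Phi_\#\rho_i=g_1+g_2$, where $g_2$ is the image of the remaining boxes.

*The limit.* We let $\nu\to\infty$, then $\mu\to0$, then $D\uparrow\mathbb R^{2d}$. Let $\omega$ be the largest oscillation of $\log\rho_i$ on a cube $D_j$. It vanishes in the second limit.

The mass sent from $D_j$ to free slots of $D_k$ is $\pi(D_j\times D_k)e^{O(\omega)}+o(1)$ as $\nu\to\infty$. The remaining boxes cost nothing. Hence $c(\Phi)\to c(\pi)$, and the mass of the remaining boxes tends to zero. On them $\Omega\circ\Phi\le C_N\Omega$, so $\|g_2\|_*\to0$.

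Let $\Pi$ average a function over the momenta of each $D_k$, at fixed position. All columns of $D_k$ receive the same numbers of boxes. Therefore, at every point of $D_k$,

$$
\Pi g_1=\mu^{-2d}\,\pi(D\times D_k)\,e^{O(\omega)}+o(1).
$$

After the first two limits, $\Pi g_1$ converges in $L^1(D)$ to the second marginal of $\pi|_{D\times D}$. This marginal increases to $g$ in the third limit, so $\|\Pi g_1-g\|_*\to0$.

The Gaussian kernel of $P_{T-\tau}$ is locally Lipschitz in its starting momentum, as a function with values in $L^1((1+|p|^2)dp)$. Hence $\|P_{T-\tau}(g_1-\Pi g_1)\|_*\le C_{D,\tau}\,\mu$. Altogether $P_{T-\tau}\Phi_\#\rho_i\to P_{T-\tau}g$ in $\|\cdot\|_*$. Lemma 3 and closedness complete the proof. $\square$

### D. End of the proof of Theorem 1

*Part (ii).* Let $H=-\log\rho_f$. The entropy inequality and (2) give

$$
\tfrac12\int Hg\le\mathrm{KL}(g|\rho_f)+\log\int e^{-H/2}<\infty .
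$$

Thus $\|g\|_*<\infty$. Apply Lemma 4 to an optimal plan. Together with part (i), it gives protocols with $\|f_T^\varepsilon-g\|_*\to0$ and $\mathcal E\to\mathcal W_T(g)/\Theta_T$.

Now write $\mathrm{KL}(f|\rho_f)=\int f\log f+\int Hf$. The second term converges along $f=f_T^\varepsilon$. By (5) these densities are bounded by a constant $K$. Fatou's lemma, applied to $f\log(K/f)\ge0$, gives $\limsup\int f_T^\varepsilon\log f_T^\varepsilon\le\int g\log g$. Lower semicontinuity of the divergence gives the opposite inequality.

*Part (iii).* The functional defining $\mathcal V(m)$ is lower semicontinuous, has weakly compact sublevel sets, and is finite at $\rho_i$. It therefore has a minimizer $g_m$. Part (ii) applied to $g_m$ gives the upper bound.

Almost optimal protocols then have bounded $\mathrm{KL}(f_T^\varepsilon|\rho_f)$, so their final laws are tight. Part (i) and lower semicontinuity give the lower bound.

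Finally, $\mathcal V$ is nondecreasing and at most $\mathcal W_T(\rho_f)/(4\Theta_T)$. If it stays bounded, then $g_m\to\rho_f$, and lower semicontinuity of $\mathcal W_T$ identifies its limit. $\square$

## V. Results

We first determine when the volume constraint is active. We then turn to Gaussian, general and Landauer boundary conditions.

### A. When the Wasserstein value is attained

Let $W_2$ be the quadratic Wasserstein distance between $\tilde\rho_i$ and $\tilde\rho_f$. Brenier's theorem [18] states that two densities with finite second moments have a unique optimal coupling. It is carried by the graph of a map $X$ that is invertible almost everywhere. Set

$$
T_B=\frac1d\,\log\operatorname*{ess\,sup}_q\frac{\tilde\rho_f(X(q))}{\tilde\rho_i(q)}.
$$

**Theorem 2.** *One has $\mathcal W_T(\rho_f)\ge W_2^2$, with equality if and only if $T\ge T_B$. Moreover, $\mathcal W_T(\rho_f)=\infty$ if $dT<S_i-S_f$, where $S_{i,f}=-\int\rho_{i,f}\log\rho_{i,f}$.*

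*Proof.* The inequality holds because every plan couples the position marginals. If $T\ge T_B$, the map $(q,p)\mapsto(X(q),p)$ defines a $T$-plan, since

$$
\int\eta(X(q),p)\,dz\le e^{dT}\int\eta(X(q),p)\,\frac{\tilde\rho_i(q)}{\tilde\rho_f(X(q))}\,dz=e^{dT}\int\eta .
$$

Conversely, a $T$-plan of cost $W_2^2$ has $q=X^{-1}(q')$ almost surely. Hence $\rho_i(z)\le\tilde\rho_i(X^{-1}(q'))\phi(0)$, and (4) gives

$$
\tilde\rho_f(q')\phi(p')\le e^{dT}\tilde\rho_i(X^{-1}(q'))\phi(0)\quad\text{almost everywhere}.
$$

Letting $p'\to0$ gives $T\ge T_B$.

For the last assertion, take $\eta=\rho_f$ in (4). Jensen's inequality gives $S_i-S_f=\int\log\big(\rho_f(z')/\rho_i(z)\big)d\pi\le dT$. $\square$

From now on $d=1$, so $X$ is an increasing $C^1$ diffeomorphism. Put $X_t(q)=q+s(t)(X(q)-q)$.

**Lemma 5.** *Suppose that $f_T^\varepsilon\to\rho_f$ weakly and $\mathcal E\to W_2^2/\Theta_T$. Then*

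$$
\mathbb E\sup_t\Big(|q_t-X_t(q_0)|^2+|\varepsilon p_t-\dot X_t(q_0)|^2\Big)\to0 .
$$

*Proof.* By the proof of Theorem 1(i), every limiting plan has cost $W_2^2$. Hence $q_T-X(q_0)\to0$ in probability.

Let $I=\int\psi\,u_t(q_t)\,dt$ and $\Delta=X(q_0)-q_0$. By (7), $I-\Delta\to0$ in probability. Since $\mathbb EI^2$ is bounded, $\mathbb E[I\Delta]\to W_2^2$. Therefore

$$
\mathbb E\int_0^T\Big|u_t(q_t)-\frac{\psi\Delta}{\Theta_T}\Big|^2dt=\mathcal E-\frac{2\,\mathbb E[I\Delta]}{\Theta_T}+\frac{W_2^2}{\Theta_T}\to0 .
$$

Integrating (1) gives the claim. $\square$

Let $J_t=\partial_qX_t>0$, and define

$$
\Sigma(q)=J_T^{-2}\Big(e^{-2T}+2\int_0^Te^{-2(T-t)}J_t^2\,dt\Big). \tag{16}
$$

The bracket is a weighted average of $J_t^2$, which is strictly monotone in $t$ unless $X'(q)=1$. Hence $\Sigma(q)=1$ if and only if $X'(q)=1$. As the next two proofs show, $\Sigma$ is the kinetic temperature that a smooth force leaves behind when it follows the optimal paths.

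### B. Gaussian boundary conditions

Let $\tilde\rho_i$ and $\tilde\rho_f$ be centred Gaussians with standard deviations $1$ and $R\ne1$. Then $X(q)=Rq$ and $T_B=\log(1/R)$. For $T\ge T_B$, the least limiting value of $\mathcal E$ is

$$
\mathcal E_*=(R-1)^2/\Theta_T .
$$

A protocol is *harmonic* if $u_t(q)=c_t-\kappa_tq$ with $c,\kappa\in L^2(0,T)$. Let $\mathcal H$ be the infimum of $\liminf\mathcal E$ over sequences of harmonic protocols with $\varepsilon\to0$ and $f_T^\varepsilon\to\rho_f$ weakly. The coefficient of the cell problem in [1] can be written as

$$
A=1-\frac{3\sinh T}{T\,(2+\cosh T)} .
$$

**Theorem 3.** *If $R\neq1$ and $T\ge\log(1/R)$, then $\mathcal H>\mathcal E_*$. For every $T>0$,*

$$
\liminf_{R\to1}\frac{\mathcal H}{\mathcal E_*}\ge\frac{\Theta_T}{AT}, \tag{17}
$$

*and the right side behaves as $15/T^2$ when $T\to0$.*

*Let $1<K<\mathcal H/\mathcal E_*$ and $M=m/\varepsilon^2$. For all sufficiently large $m$, and then all sufficiently small $\varepsilon$, every harmonic protocol has $\mathcal C\ge K\inf\mathcal C$.*

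*Proof.* A harmonic protocol keeps the law Gaussian. Let $b^2$ be the position variance and $\mathcal D$ the determinant of the covariance matrix. The moment equations give

$$
\dot{\mathcal D}=-2\mathcal D+2b^2,\qquad \ddot b+\dot b=-\kappa b+\varepsilon^2\mathcal D/b^3,\qquad \mathcal E\ge\int_0^T\kappa^2b^2dt. \tag{18}
$$

Initially $b=\mathcal D=1$ and $\dot b=0$. Convergence to $\rho_f$ requires $b_T\to R$, $\dot b_T\to0$ and $\mathcal D_T\to R^2$.

*Strict inequality.* If $\mathcal H=\mathcal E_*$, a diagonal sequence attains this value. Lemma 5 gives $b_t\to J_t$ uniformly. The first equation of (18) then gives $\mathcal D_T\to R^2\Sigma\ne R^2$, a contradiction.

*The ratio.* Let $\Delta=|R-1|$ be small. We need only consider sequences with $\mathcal E\le2\Delta^2/(AT)$. For these, (1) gives $\sup_t|b-1|\le C\Delta+o(1)$. By (18), the function $k=\ddot b+\dot b$ then satisfies $\|k\|_2^2\le\mathcal E+o(1)$, and so $\sup_t|\dot b|\le C\Delta+o(1)$.

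The first equation of (18) also gives

$$
2\int_0^Te^{2t}b\dot b\,dt=e^{2T}(b_T^2-\mathcal D_T)\to0 .
$$

Integration by parts now yields, up to terms that vanish with $\varepsilon$,

$$
\int_0^Tk\,dt=R-1,\qquad \int_0^Te^tk\,dt=0,\qquad \int_0^Te^{2t}k\,dt=-\int_0^Te^{2t}\dot b\,dt=O(\Delta^2).
$$

Let $\psi_2$ be the component of the constant $1$ orthogonal to $e^t$ and $e^{2t}$ in $L^2(0,T)$. Inverting the $2\times2$ Gram matrix gives

$$
\|\psi_2\|_2^2=T-\frac{3(e^{2T}-1)}{e^{2T}+4e^T+1}=AT .
$$

We have $\int\psi_2k\,dt=R-1+O(\Delta^2)+o(1)$, so the Cauchy–Schwarz inequality proves (17). For small $T$, $\Theta_T\sim T^3/12$ and $AT\sim T^5/180$.

*Finite penalties.* Suppose the last assertion fails. By Theorem 1(iii), there are $m_n\to\infty$, $\varepsilon_n\to0$ and harmonic protocols with $4\varepsilon_n^2\mathcal C\le K\mathcal E_*+o(1)$. Their terminal divergences are $O(1/m_n)$. Hence $\mathcal H\le K\mathcal E_*$, a contradiction. $\square$

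The coefficient $A$ thus bounds the cost of small harmonic dilations. For unrestricted potentials and fixed $T\ge T_B$, the correct coefficient is $\Theta_T/T$. In [1] this number appears as $A-B$, in the equation for the mean position.

### C. Smooth protocols

The rapid spatial variation of the forces in Sec. IV cannot be avoided.

**Theorem 4.** *Let $d=1$ and $T\ge T_B$, and suppose that $\tilde\rho_f$ is not a translate of $\tilde\rho_i$. Consider protocols with $f_T^\varepsilon\to\rho_f$ in $L^1$. Assume that the forces are $C^2$ in $q$, and that $u$, $\partial_qu$ and $\partial_q^2u$ are bounded on compact subsets of $[0,T]\times\mathbb R$, uniformly in $\varepsilon$. Then $\liminf\mathcal E>W_2^2/\Theta_T$.*

*Proof.* Suppose instead that $\mathcal E\to W_2^2/\Theta_T$ along a sequence. Fix a bounded open interval $I$, and consider particles with $q_0\in I$. By Lemma 5 they stay in a fixed compact set, with probability tending to one. We may therefore describe them using a force that has been smoothly cut off outside this set.

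Let $X_t^\varepsilon(q)$ solve $\ddot X^\varepsilon+\dot X^\varepsilon=u_t(X^\varepsilon)$, starting at rest from $q$. Taylor's formula and Grönwall's inequality give

$$
q_t=X_t^\varepsilon(q_0)+\varepsilon y_t+O_{\mathbb P}(\varepsilon^2),\qquad p_t=\varepsilon^{-1}\dot X_t^\varepsilon(q_0)+v_t+O_{\mathbb P}(\varepsilon).
$$

Here $y_0=0$, $v_0=p_0$, and

$$
dy=v\,dt,\qquad dv=\big(-v+\partial_qu_t(X_t^\varepsilon)\,y\big)dt+\sqrt2\,dw .
$$

The maps $X_t^\varepsilon$ and $\dot X_t^\varepsilon$ are bounded in $C^2(I)$. By Lemma 5 they converge to $X_t$ and $\dot X_t$ in measure, hence in $C^1(I)$. With $J^\varepsilon=\partial_qX^\varepsilon$, we have

$$
d\big[e^t(J^\varepsilon v-\dot J^\varepsilon y)\big]=\sqrt2\,e^tJ^\varepsilon\,dw .
$$

Since $\dot J_T^\varepsilon\to0$, it follows that

$$
p_T=\bar p(q_0)+Z+o_{\mathbb P}(1),\qquad \bar p=\varepsilon^{-1}\dot X_T^\varepsilon,\qquad Z=\frac{e^{-T}}{J_T}\Big(p_0+\sqrt2\int_0^Te^tJ_t\,dw\Big).
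$$

Given $q_0$, the variable $Z$ is a centred Gaussian of variance $\Sigma(q_0)$.

The point $\hat q=(X_T^\varepsilon)^{-1}(q_T)$ equals $q_0+O_{\mathbb P}(\varepsilon)$, and $\varepsilon\bar p'=\dot J_T^\varepsilon\to0$ uniformly on $I$. We may therefore replace $\bar p(q_0)$ by $\bar p(\hat q)$, which is a function of $q_T$.

Let $\chi\ge0$ be continuous with compact support in $I$. Then $\chi(q_0)-\chi(X^{-1}(q_T))\to0$ in probability. Under $\rho_f$ the momentum is standard Gaussian and independent of the position. Convergence in $L^1$ therefore gives

$$
e^{-1/2}\,\mathbb E\chi(q_0)=\lim\big|\mathbb E\,\chi(q_0)e^{i\bar p(q_0)+iZ}\big|\le\mathbb E\,\chi(q_0)e^{-\Sigma(q_0)/2},
$$

and also

$$
\mathbb E\,\chi(q_0)e^{-\Sigma(q_0)/2}=\lim\big|\mathbb E\,\chi(X^{-1}(q_T))\,e^{ip_T-i\bar p(\hat q)}\big|\le e^{-1/2}\,\mathbb E\chi(q_0).
$$

Thus $\Sigma=1$ on $I$. Since $I$ was arbitrary, (16) gives $X'\equiv1$, a contradiction. $\square$

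### D. Landauer boundary conditions

The example of [1] has $U_i=(q-1)^4$ and $U_f=(q^2-1)^2$, up to additive constants. Equality of the tail masses gives $X(q)\sim q$ as $|q|\to\infty$. It also gives

$$
\tilde\rho_f(X(q))/\tilde\rho_i(q)\sim U_f'(X(q))/U_i'(q)\to1 .
$$

So $T_B$ is finite. For $T\ge T_B$ and $M=m/\varepsilon^2$, Theorems 1 and 2 give

$$
\lim_{m\to\infty}\ \lim_{\varepsilon\to0}\ \varepsilon^2\inf\mathcal C=\frac{W_2^2}{4\,\big(T-2\tanh(T/2)\big)} .
$$

By Theorem 4, uniformly smooth protocols that reach the target in the limit do not attain this value.

For a reset from two wells to one, take $a>0$ and

$$
\tilde\rho_i(q)=\tfrac12\phi(q-a)+\tfrac12\phi(q+a),\qquad \tilde\rho_f(q)=\phi(q-a).
$$

Consider the plan that fixes the right component and translates the left one by $2a$. Each component contributes at most $\int\eta$ to the left side of (4), so this is a $T$-plan for $T\ge\log2$. On the other hand $X(0)=a$, which gives $T_B\ge a^2/2$. Hence

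$$
W_2^2<\mathcal W_T(\rho_f)<\infty\qquad\text{for }\ \log2\le T<a^2/2 .
$$

In this range the bit can be erased to any accuracy, but the limiting cost lies strictly above the Wasserstein value. For large $a$, the upper end of the range is asymptotic to the barrier height. The lower end is asymptotically sharp by Theorem 2, because $S_i-S_f\to\log2$ as $a\to\infty$.

## VI. Conclusion

At fixed duration and small noise, the nonconvex problem (3) reduces to a convex problem on transport plans. The restriction to positional forces survives only as the linear constraint (4). The optimal cost can therefore be computed at leading order without solving the integro-differential optimality equations. This supplies a rigorous benchmark for numerical methods such as that of [1], in any dimension.

The scope of the result has three limits. First, we send $\varepsilon\to0$ before $\varepsilon^2M\to\infty$. For the exact terminal constraint, $M=\infty$, we prove only the lower bound. Second, $T$ is fixed, so we make no claim about the diffusive regime $T\sim\varepsilon^{-2}$ or about the particular values of $\varepsilon$ simulated in [1]. Third, our wells become infinitely stiff in the limit, and bounded stiffness is known to restrict cooling further [19]. The limiting cost under a bound on the stiffness is not determined here.
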